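# Online Dynamic Programming for a Mean-field Game of Traffic Flow: Slow Learning Can Cause Gridlock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tirumalai and Baras control traffic on a ring road by gradient descent on the Hamilton–Jacobi–Bellman–Isaacs residual of a mean-field game, run while the vehicles move. They study well-posedness and ask for suboptimality bounds. We show that slow learning can lose almost all of the equilibrium speed and long-run payoff, even after a sign in their scheme is corrected and its basis is replaced by a complete orthonormal one. For each $\delta>0$ we construct a game in which every equilibrium has long-run mean speed at least $1-\delta$ times the speed limit. We start the scheme in this game from fast, slightly uneven traffic, with sufficiently many basis functions, and with weights in an explicit open set of good fits. Its long-run mean speed, as a fraction of the limit, then lies between $(1-\delta)\mu/(\mu+C_0)$ and $C_0\mu+\delta$. Here $\mu>0$ is the learning rate multiplied by the lap time at the speed limit, and $C_0$ does not depend on $\delta$, $\mu$ or the number of basis functions.

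*Key words:* traffic flow, approximate dynamic programming, mean-field games, learning rate, suboptimality.

## 1. Introduction

A controller that learns from traffic also changes the traffic it learns from. A small learning rate is the usual precaution against this feedback.

Mean-field games give controls for individual vehicles in a large population [2, 3]. Tirumalai and Baras [1] compute such a control online by approximate dynamic programming (ADP). The Fourier weights of a value function descend the Hamilton–Jacobi–Bellman–Isaacs (HJB-I) residual at a small rate $\theta^{-1}$, and the vehicles follow the resulting feedback. Their theorem concerns existence and uniqueness on finite time intervals. They leave the suboptimality of the control open.

**Objective:** Determine how much of the equilibrium speed online ADP can lose, as a function of the learning rate, when the basis is not the limiting factor.

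**Summary of problem.** We use the vehicle dynamics and cost of [1], with a sinusoidal congestion kernel. We first correct the sign of the discount term and pass to a complete orthonormal basis. We then construct games with weak noise, a weak reward for speed, and a lap time much longer than the discount horizon.

In these games every equilibrium moves at nearly the speed limit in the long run. ADP starts from fast traffic with an uneven density, using a large basis and weights that fit this density well. If it learns quickly, it also keeps nearly the full speed. If it learns slowly, the vehicles complete on the order of one lap per learning time $\theta$, up to an arbitrarily small additive error in speed. Hence no bound that is uniform over games and small learning rates can guarantee a positive fraction of the equilibrium speed or long-run payoff.

**Method of proof.** We show that the gradient flow acts, for all time, as an exponential moving average of the first Fourier coefficient of the density. The main obstacle is a backward diffusion in the linearized flow, which is too large for a direct energy estimate. Its coefficient is a time derivative, so a time-dependent conjugation removes it.

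The moving average creates a potential hill where the traffic used to be dense. Vehicles slow down on the hill, which makes it grow. Eventually a vehicle that respects the speed limit cannot climb it and must wait for the hill to move. An estimate on the energies of stopped vehicles shows that the hill never collapses.

Several tools are standard: the complex Airy estimate [11], conjugation by a pseudodifferential weight, the Cole–Hopf transformation, maximal regularity [12], and averaging by occupation measures [13].

**Novelty and Contributions.** We know of no earlier long-run performance bound for the scheme of [1]. Residual descent is due to Baird [4], and it was applied to a mean-field oscillator game in [5]. Mouzouni [6] studies players who respond instantly to the current density, and proves local convergence for monotone games with quadratic Hamiltonians.

The closest quantitative result is that of Bai, Laurière, Ren and Wang [7]. Their player responds to an exponentially averaged belief, and the long-run distance to equilibrium is at most of order the square root of the update rate. Thus slower learning improves their guarantee. They treat monotone potential games with directly controlled drift. In our games, which have inertia and a speed limit, the dependence is reversed.

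The ratio of two learning rates can select different limits in mean-field Q-learning [8, 9], and mean-field descent-ascent can oscillate forever [10]. Our result measures the resulting loss of performance. It gives upper and lower bounds of the same order, up to the additive error, over the whole range of learning rates in one fixed game.

**Summary.** The paper proceeds as follows:

1. State the game and the corrected ADP system;
2. Reduce the weight dynamics to a moving average;
3. Bound the mean speed under ADP from below and above;
4. Construct equilibria and compare speeds and costs.

**Notation.** The road is $\mathbb T=\mathbb R/\mathfrak L\mathbb Z$ with $\mathfrak L=2\pi$, and $Y=\mathbb T\times[0,s_{max}]$ has coordinates $(x,v)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Y)$. Subscripts $t,x,y,v$ denote derivatives. For a flow of probability distributions $\rho(t)$ on $Y$, put

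$$z(t)=\int e^{-ix}\,d\rho(t),\qquad s(t)=\int v\,d\rho(t).$$

The long-run mean speeds $\underline s$ and $\overline s$ are the lower and upper limits of $T^{-1}\int_0^T s\,dt$ as $T\to\infty$.

## 2. Problem Formulation

### 2.1. Vehicle Dynamics

A representative vehicle has law $\rho(t)$ and follows

$$dx=v\,dt,\qquad dv=(u+w)\,dt+\sqrt{2\epsilon}\,dW+dl^0-dl^1. \tag{1}$$

The nondecreasing processes $l^0,l^1$ reflect $v$ at $0$ and $s_{max}$. The control and disturbance satisfy $|u|\le u_{max}$ and $|w|\le w_{max}$. The running cost is

$$\Lambda=\frac{u^2}{2}-\frac{w^2}{2\gamma^2}+v\Big(\int\phi(x,\eta_1)\,d\rho(t,\eta)-\frac1\beta\Big),$$

and the discount rate is $\alpha=1$. We take $\phi(x,\eta_1)=-k\sin(x-\eta_1)$ with $k>0$, which penalizes speed when there is traffic ahead. The simulation in [1] uses the opposite sign.

### 2.2. Mean-field Game

Fix $0<w_{max}<u_{max}$ and $0<\gamma<1$. There are two feedback laws in [1].

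- The *exact law* $u(p),w(p)$ projects $-p$ and $\gamma^2p$ onto the constraint intervals.
- The *sigmoidal law* is $u(p)=-u_{max}\tanh p$, $w(p)=w_{max}\tanh(\gamma^2p)$.

For either law, put

$$b=u+w,\qquad h(p)=\frac{u(p)^2}2-\frac{w(p)^2}{2\gamma^2}+p\,b(p).$$

Then $b$ is odd, $h$ is even, both are smooth near $0$, and $b'(0)<0$. Also $b$ and $h'$ are bounded and Lipschitz. The HJB-I residual is

$$f[\mathcal V,\rho]=-\alpha\mathcal V+v\mathcal V_x+\epsilon\mathcal V_{vv}+h(\mathcal V_v)+v\Big(\int\phi\,d\rho-\frac1\beta\Big). \tag{2}$$

A star indicates the exact law. We call $\mathcal V$ *classical* if it is bounded, if $\mathcal V,\mathcal V_t,\mathcal V_x,\mathcal V_v,\mathcal V_{vv}$ are continuous on $[0,\infty)\times Y$, and if $\mathcal V_v=0$ on $\partial Y$.

**Definition 1.** An *equilibrium* starting from $\rho_0$ is a pair $(\mathcal V,\rho)$ such that $\mathcal V$ is a classical solution of $\mathcal V_t+f^*[\mathcal V,\rho(t)]=0$, and $\rho(t)$ is the law of (1) with drift $b^*(\mathcal V_v)$ and $\rho(0)=\rho_0$.

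We keep the time derivative because the cost depends on the evolving density. The stationary system in [1] replaces that density by its discounted average.

## 3. Approximate Dynamic Programming

Let $X_K$ be the span of

$$\cos(nx)\cos(\pi jv/s_{max}),\qquad \sin(nx)\cos(\pi jv/s_{max}),\qquad 0\le n,j<K.$$

The weights are the coordinates in this basis after normalization in $L^2(Y)$. With $E(\mathcal V,\rho)=\|f[\mathcal V,\rho]\|^2$, the ADP system is

$$\dot{\mathcal V}=-\theta^{-1}\nabla_{X_K}E(\mathcal V,\rho(t)),\qquad \rho(t)=\text{law of (1) with drift }b(\mathcal V_v). \tag{3}$$

The weight equation is locally Lipschitz, has linear growth, and depends on $\rho$ only through $z$. The reflection map of an interval is Lipschitz [14]. Picard iteration therefore gives a unique solution for all times.

System (3) differs from the system in [1] in three ways.

1. Dynamic programming for a discounted cost gives $-\alpha\mathcal V$ in (2), whereas [1] has $+\alpha\mathcal V$.
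2. The basis is normalized. Our proof uses this.
3. The basis is complete, whereas [1] uses only even $j$.

The last change is needed if the residual is to become small. With only even $j$, the part of (2) that is odd about $s_{max}/2$ is $(v-s_{max}/2)(\mathcal V_x+\int\phi\,d\rho-1/\beta)$. Its average in $x$ is $-(v-s_{max}/2)/\beta$. Hence $E\ge\mathfrak Ls_{max}^3/(12\beta^2)$ for every $K$ and all weights.

## 4. Theoretical Results

Define the dimensionless learning rate

$$\mu=\frac{\mathfrak L}{\theta\,s_{max}}.$$

**Theorem 1.** *Fix $0<w_{max}<u_{max}$, $0<\gamma<1$, either feedback law for (3), and $\sigma\in(0,\frac12)$. There is $C_0>1$, depending only on $\sigma$, such that for every $\delta\in(0,1)$ there are $s_{max},\epsilon,\beta,k>0$ and $K_0$ with the following properties.*

*(a) From every initial probability density there is an equilibrium, and every equilibrium satisfies $\underline s\ge(1-\delta)s_{max}$.*

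*(b) Let $K\ge K_0$, and let the probability density $\rho_0$ satisfy*

$$\sigma\le|z(0)|\le1-\sigma,\qquad s(0)\ge(1-1/C_0)\,s_{max}.$$

*There is a nonempty open set $\mathcal O\subset X_K$ on which $E(\cdot,\rho_0)\le\delta E(0,\rho_0)$, such that for every $\mathcal V(0)\in\mathcal O$ and every $\theta>0$ the solution of (3) satisfies*

$$(1-\delta)\frac{\mu}{\mu+C_0}\ \le\ \frac{\underline s}{s_{max}}\ \le\ \frac{\overline s}{s_{max}}\ \le\ C_0\,\mu+\delta. \tag{4}$$

*(c) In both (a) and (b),*

$$\limsup_{T\to\infty}\Big|\frac1T\int_0^T\big(\mathbb E\Lambda+s/\beta\big)\,dt\Big|\le\delta\,s_{max}/\beta.$$

Thus equilibria earn a long-run payoff of at least $(1-2\delta)s_{max}/\beta$ per unit time, while ADP in (b) earns at most $(C_0\mu+2\delta)s_{max}/\beta$. The hypotheses allow traffic near the speed limit with spatial density $(1+2\sigma\cos x)/2\pi$.

*Proof.* **Outline of proof.** Step 0 specifies the game and proves four lemmas. Steps 1 and 2 reduce (3) to motion in a potential with memory. Step 3 proves the lower bound in (4), and Steps 4 and 5 prove the upper bound. Steps 6 and 7 prove (a) and (c).

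**Step 0. Preliminary Results.**

Put $\kappa=200$ and $b_1=-b'(0)$. For $r,\nu,\tau\in(0,1)$, take

$$s_{max}=\pi\tau,\quad \epsilon=\nu\tau^3,\quad k=\kappa\tau^2/b_1,\quad 1/\beta=r\tau^2/b_1,\quad K_0=\lceil\tau^{-2}\rceil.$$

We choose $r$ small in terms of $\sigma$, then $\nu$ small, and finally $\tau$ small. In Steps 3–5, constants $C$ depend only on $\sigma$. Elsewhere they may also depend on $\nu$ and the feedback law. They never depend on $\tau$, $K$, $\mu$, time or the initial data.

Measure speed in units of $\tau$, time in units of $1/\tau$, and $\mathcal V,f$ in units of $\tau^3/b_1$. Write $V$ for the rescaled value function. Now $Y=\mathbb T\times[0,\pi]$, the noise strength is $\nu$, the drift is $b_\tau(V_v)$, and

$$f=MV+\tau h_\tau(V_v)+v\Gamma,\qquad M=-1+\tau(v\partial_x+\nu\partial_v^2),\qquad \Gamma=\partial_x\operatorname{Re}(\kappa ze^{ix})-r.$$

Here $b_\tau(p)=\tau^{-2}b(\tau^2p/b_1)$ and $h_\tau(p)=b_1\tau^{-4}h(\tau^2p/b_1)$. With $c=-h''(0)/b_1$, we have

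$$b_\tau(p)=-p+O(\tau^4),\qquad h_\tau(p)=-cp^2/2+O(\tau^4) \tag{5}$$

in $C^2$ on bounded sets. The weight equation becomes

$$\langle\dot V,\psi\rangle=-\mu\,\langle f,\,M\psi+\tau h_\tau'(V_v)\psi_v\rangle\qquad(\psi\in X_K). \tag{6}$$

Rescale the exact law in the same way, and put $\omega=(1-\gamma^2)/b_1$. On any fixed bounded set, $b_\tau^*(p)=-\omega p$ and $h^*_\tau(p)=-\omega p^2/2$ for small $\tau$. Also $|h^*_\tau(p)|\le Cp^2$ for all $p$.

We approximate the function $v$ by

$$\ell(v)=\frac\pi2-\frac4\pi\sum_{j\text{ odd},\ j\le1/\tau}\frac{\cos jv}{j^2(1+\tau\nu j^2)}.$$

The cosine coefficients of $\ell-v$ and $\tau\ell''$ are $O(\min(\tau,j^{-2}))$, and $\ell-\tau\nu\ell''$ is a partial cosine series of $v$. The partial sums of $\sum_{j\text{ odd}}j^{-1}\sin jv$ are uniformly bounded, so Abel summation bounds $\ell'$. These facts give

$$\begin{gathered}
\|\ell'\|_\infty\le C,\qquad \|\ell'-1\|\le C\tau^{1/4},\qquad \|\ell-v\|+\tau\|\ell''\|\le C\tau^{3/4},\\
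\|\ell-v\|_\infty\le C\tau^{1/2},\qquad \|\ell-\tau\nu\ell''-v\|_\infty\le C\tau .
\end{gathered}\tag{7}$$

Define the moving average $\zeta$ and its potential $U$ by

$$\dot\zeta=\mu(\kappa z-\zeta),\qquad \zeta(0)=\kappa z(0),\qquad U=\operatorname{Re}(\zeta e^{ix}). \tag{8}$$

Then $|\zeta|\le\kappa$. Put

$$\hat\Gamma=U_x-r,\qquad \hat V=\ell\hat\Gamma,\qquad g=\ell(\Gamma-\hat\Gamma),$$

so that $\hat V_t=\mu g$. In Lemma 2 and Step 1 we rescale time to make $\mu=1$. There we use only that $z$ is continuous and $|z|\le1$.

We need the norms

$$\|q\|_1^2=\|q\|^2+\|q_x\|^2,\qquad |q|_\infty=\sup_v\|q(\cdot,v)\|_{H^1(\mathbb T)}.$$

They satisfy $\|q\|_\infty\le C|q|_\infty$ and $\|pq\|_1\le C|p|_\infty\|q\|_1$.

**Lemma 1.** *For $q\in X_K$,*

$$\|q\|+\sqrt\tau\|q_v\|+\tau\|q_{vv}\|+\tau\|vq_x\|\le C\|Mq\|,$$

$$\tau^{1/2}\|q_v\|_1+\tau^{3/4}|q_v|_\infty\le C\|q\|_1^{1/4}\|Mq\|_1^{3/4}. \tag{9}$$

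*Proof.* For the first estimate it suffices to treat one complex mode $q=q_n(v)e^{inx}$. Put $D=\|Mq\|$. The real and imaginary parts of $\langle Mq,q\rangle$ give

$$\|q\|^2+\tau\nu\|q_v\|^2\le D\|q\|,\qquad \tau|n|\,\|\sqrt v\,q\|^2\le D\|q\|.$$

For $0<\lambda\le1$, comparing $q_n$ on $[0,\lambda]$ and $[\lambda,2\lambda]$ gives $\|q\|^2\le3\lambda^{-1}\|\sqrt vq\|^2+2\lambda^2\|q_v\|^2$. If $n\ne0$, take $\lambda=|n|^{-1/3}$ to obtain $\tau|n|^{2/3}\|q\|\le CD$. Expanding $D^2$ and integrating the cross term by parts,

$$\|q-\tau\nu q_{vv}\|^2+\|\tau nvq\|^2\le D^2+2\tau^2\nu|n|\,\|q_v\|\|q\|\le D^2+C\tau^{3/2}|n|D^{1/2}\|q\|^{3/2}\le CD^2.$$

This proves the first estimate. Apply these bounds also to $q_x$, and use $|q_v|_\infty^2\le2\|q_v\|_1\|q_{vv}\|_1$, to obtain (9). ∎

Define $N$ on $X_K$ by $\langle Nq,\psi\rangle=\langle Mq,M\psi\rangle$. It is self-adjoint, satisfies $N\ge1$, and commutes with $\partial_x$. Moreover $\|N^{1/2}q\|=\|Mq\|$ and $\|N^{-1/2}F\|=\sup_{\psi\in X_K}\langle F,\psi\rangle/\|M\psi\|$.

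Let $\Pi$ be the orthogonal projection onto $X_K$, and define the symmetric operator

$$\mathcal S(t)q=-c\tau(gq_v)_v.$$

The coefficient $g$ changes sign and need not be small compared with $\nu$.

**Lemma 2.** *For small $\tau$ and all $K\ge K_0$, every solution in $X_K$ of $\dot q+Nq=\Pi\mathcal Sq+F$ satisfies*

$$\|q(t)\|^2\le Ce^{-t}\|q(0)\|^2+C\int_0^te^{-(t-t')}\|N^{-1/2}F(t')\|^2\,dt'.$$

*Proof.* Extend functions evenly and $2\pi$-periodically in $v$. The coefficient $v$ in $M$ becomes the Lipschitz function $|v|$. Choose an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $L\ge1$, put

$$Q_1=\chi(-i\tau\partial_x/L),\quad Q_2=\chi(-i\sqrt\tau\,\partial_v/L),\quad Q=Q_1Q_2,\quad P=\sqrt\tau\,\partial_vQ,\quad B=-cP\hat VP.$$

The operator $B$ is symmetric, $\|B\|\le C_L$, and $\dot B=Q\mathcal SQ$. For small $\tau$ it maps even real functions into $X_K$. We claim that, in operator norm,

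$$\|[M,B]\|+\|[\mathcal S,B]\|+\|[\dot B,B]\|\le C_L\sqrt\tau. \tag{10}$$

A multiplier $m(-i\tau\partial_x,-i\sqrt\tau\partial_v)$ with $m\in C_c^\infty(\mathbb R^2)$ is convolution with a kernel whose first absolute moment is $O(\sqrt\tau)$. Its commutator with a Lipschitz function is therefore $O(\sqrt\tau)$. By (7), the functions $|v|,\hat V,g$ are uniformly bounded and Lipschitz. Now write

$$M+1=|v|\,\tau\partial_x+\nu\tau\partial_v^2,\qquad \mathcal S=-cg\,\tau\partial_v^2-c\sqrt\tau\,g_v\,\sqrt\tau\partial_v.$$

In $(M+1)B$, $B(M+1)$ and $\mathcal SB$, absorb the derivatives into the adjacent $P$. Treat $B\mathcal S$ as the adjoint of $\mathcal SB$. Up to $O_L(\sqrt\tau)$, the two terms of each commutator in (10) are then sums of products of the same multipliers and functions, in different orders. This proves (10).

By (10), commuting $M$, $\mathcal S$ or $\dot B$ with $e^{\lambda B}$, $|\lambda|\le1$, costs an operator of norm $O_L(\sqrt\tau)$. In particular $\partial_te^{-B}=-(\dot B+O_L(\sqrt\tau))e^{-B}$. Set $\tilde q=e^{-B}q$ and test the equation with $e^{-B}\tilde q\in X_K$. We obtain

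$$\frac12\frac d{dt}\|\tilde q\|^2+(1-C_L\sqrt\tau)\|M\tilde q\|^2\le\langle(\mathcal S-Q\mathcal SQ)\tilde q,\tilde q\rangle+C_L\|N^{-1/2}F\|\,\|M\tilde q\|.$$

By symmetry, the first term on the right equals $\langle(1-Q)\tilde q,\mathcal S(1+Q)\tilde q\rangle$. It is at most

$$C\tau\|g(1-Q)\tilde q\|\,\|\tilde q_{vv}\|+C\tau\|\tilde q\|\,\|\tilde q_v\|.$$

We have $|g|\le C(|v|+\sqrt\tau)$ and $1-Q=(1-Q_1)+Q_1(1-Q_2)$. Hence

$$\|g(1-Q)\tilde q\|\le C\big(L^{-1}\tau\|v\tilde q_x\|+L^{-2}\tau\|\tilde q_{vv}\|+\sqrt\tau\|\tilde q\|\big).$$

By Lemma 1, that term is at most $C(L^{-1}+\sqrt\tau)\|M\tilde q\|^2$, with $C$ independent of $L$. Choose $L$ large and then $\tau$ small. This gives $\frac d{dt}\|\tilde q\|^2+\|\tilde q\|^2\le C\|N^{-1/2}F\|^2$, and the lemma follows. ∎

**Lemma 3.** *Let $\tau$ be small, and let $z$ be a $\pi$-Lipschitz path in the closed unit disc. The equation*

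$$\mathcal F[V]:=V-\tau\big(V_t+vV_x+\nu V_{vv}+h^*_\tau(V_v)\big)=v\Gamma$$

*has a unique classical solution, and $|V_v-\ell'\Gamma|\le C\sqrt\tau$. The map $z\mapsto V_v$ is continuous for locally uniform convergence.*

*Proof.* Let $V^1,V^2$ be classical and $\lambda>0$. Evaluating at a maximum of $V^1-V^2-\lambda t$ gives

$$\sup(V^1-V^2-\lambda t)\le\tau\lambda+\sup\big(\mathcal F[V^1]-\mathcal F[V^2]-\lambda t\big). \tag{11}$$

The Neumann condition covers maxima on $\partial Y$. Letting $\lambda\to0$ gives comparison and uniqueness. Comparison with translates gives $|V_t|+|V_x|\le C$. By (7), comparison with $\ell\,\tau^{-1}\int_t^{t+\tau}\Gamma\,dt'$ shows that $q=V-\ell\Gamma$ satisfies $|q|\le C\tau$.

The equation now yields $|q_{vv}|\le C(1+q_v^2)$. Fix $(t,x)$ and apply Landau's inequality to the even periodic extension in $v$:

$$\|q_v\|_\infty^2\le2\|q\|_\infty\|q_{vv}\|_\infty\le C\tau(1+\|q_v\|_\infty^2).$$

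Thus $|q_v|\le C\sqrt\tau$, and $V_{vv}$ is bounded uniformly in $z$. By (11), $V$ depends continuously on $z$. The bound on $V_{vv}$ gives the same for $V_v$.

These estimates also hold with $-\omega p^2/2$ in place of $h_\tau^*$. It therefore suffices to prove existence for that Hamiltonian. Put $Z=e^{-\omega V/2\nu}$ and $Z_0=e^{-\omega v\Gamma/2\nu}$. The equation becomes

$$Z-\tau(Z_t+vZ_x+\nu Z_{vv})=\mathcal N(Z):=Z-Z\log(Z/Z_0).$$

For the vehicle with zero drift started at $(x,v)$, define

$$\mathcal RF(t,x,v)=\mathbb E\int_0^\infty e^{-t'}F(t+\tau t',x_{\tau t'},v_{\tau t'})\,dt'.$$

Work in the Banach algebra of functions with $F,F_x,F_{xx}$ bounded and continuous. Since $\mathcal R$ commutes with $\partial_x$, its norm is at most one. Also $\mathcal RZ_0-Z_0=O(\sqrt\tau)$, $\mathcal N(Z_0)=Z_0$ and $\mathcal N'(Z_0)=0$. Hence $\mathcal R\mathcal N$ is a contraction of a small ball about $Z_0$.

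The fixed point is bounded away from zero, and its even extension solves the equation in distributions. For fixed $x$, both $Z$ and $Z_x$ solve backward heat equations in $(t,v)$ with bounded sources, so they are Hölder continuous. The source for $Z$ is then Hölder continuous, uniformly in $x$. Schauder estimates show that $Z$, and hence $V$, is classical. ∎

The last lemma concerns noiseless motion in a frozen potential $-a\cos y$. For $(y,v)\in Y$, put

$$\mathcal L_a=v\partial_y+(r-a\sin y)\partial_v,\qquad J=\frac{v^2}2+a(1-\cos y),$$

$$G=(\pi^2/2-J)_+,\qquad X=(J-\pi^2/2)_+.$$

Thus $G$ and $X$ are the energy deficit and excess relative to a vehicle at the speed limit at the bottom of the well. Note that $\mathcal L_aJ=rv$.

Call $\varphi\in C^2(Y)$ *admissible* if $\varphi_v\ge0$ at $v=0$ and $\varphi_v\le0$ at $v=\pi$. Call a probability measure $m$ *$a$-stationary* if $\int\mathcal L_a\varphi\,dm\le0$ for all admissible $\varphi$. Define

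$$R_m=-\kappa\int\cos y'\,dm-a,\qquad \Theta_m(y)=R_m(1-\cos y)+\kappa\sin y\int\sin y'\,dm.$$

These will be the rates at which learning changes $a$ and $J$.

**Lemma 4.** *There are $r,d,c_0>0$ and $a_+\in(\kappa(1-\sigma),\kappa)$, depending only on $\sigma$, with the following properties.*

*(i) For $a\in[3,\kappa]$ there are admissible functions $\varphi_a$, jointly $C^2$ in $(a,y,v)$, with $\mathcal L_a\varphi_a\ge c_0v$.*

*(ii) An $a$-stationary measure gives no mass to $\{v=0,\ a\sin y<r\}$.*

*(iii) Let $a\in[\sigma,a_+]$, and let $m$ be $a$-stationary with $\int G^3dm\le d$. Then $R_m>0$ if $a\le\pi^2/3$, and $R_m<0$ if $a=a_+$. Moreover $\Theta_m(y)>0$ whenever $a\sin y\ge r$ and $a(1-\cos y)\le\pi^2/2$.*

*Proof.* Constants $C$ in this proof are absolute. Represent $y$ in $[0,2\pi)$. Since $X=0$ at $y=0$, the function $(y-2\pi)X^3$ is $C^2$ on $Y$. It is admissible, and

$$\mathcal L_a\big[(y-2\pi)X^3\big]\ge v(X^3-6\pi rX^2). \tag{12}$$

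Let $p_0(y)=(3(1-\cos y)-\pi^2/2)_+^3$, and denote its mean by $4c_0>0$. Choose a periodic $\Psi$ with $\Psi'=p_0-4c_0$, and put $\varphi_a=(y-2\pi)X^3-\Psi/2$. For $a\ge3$ we have $X^3\ge p_0$, so

$$\mathcal L_a\varphi_a\ge v\big(X^3/2-6\pi rX^2+2c_0\big)\ge c_0v$$

when $r$ is small. This proves (i).

For (ii), test with $p(y)\int_0^v\chi(nv')\,dv'$, where $p\ge0$ is smooth. Letting $n\to\infty$ gives $\int_{\{v=0\}}p\,(r-a\sin y)\,dm\le0$.

For (iii), it suffices to treat $\int G^3dm=0$. Indeed, if no $d>0$ worked, a sequence of counterexamples $(a,m,y)$ would have a limit that is a counterexample with $d=0$. So assume $J\ge\pi^2/2$ on the support of $m$.

Testing with functions of $y$ alone gives, for smooth periodic $p$,

$$\int v\,p(y)\,dm=\Big(\frac1{2\pi}\int_0^{2\pi}p\,dy\Big)\int v\,dm. \tag{13}$$

Testing with $-(\pi-v)^2/2$ and using (13) gives $\pi a\int\sin y\,dm\ge r\int(\pi-v)\,dm\ge0$.

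*Case 1: $\sigma\le a\le\pi^2/3$.* Put

$$U=-a\cos y,\qquad v_0=\sqrt{\pi^2-2a},\qquad v_*=\sqrt{(v_0^2-2U)_+}.$$

On the support of $m$ we have $v\ge v_*$ and $v^2-v_*^2\le2X$, hence $(v-v_*)^7\le8vX^3$. By (12), $\int vX^3dm\le Cr$. Therefore $\int(v-v_*)\,dm\le Cr^{1/7}$.

Next, $(v_0-v_*)U\ge U^2/\pi$. If $v_*>0$, the left side equals $2U^2/(v_0+v_*)$. If $v_*=0$, then $0<U/\pi\le\pi/3\le v_0$. Since $\int vU\,dm=0$ by (13), we get

$$v_0\int U\,dm\ge\frac1\pi\int U^2dm-Cr^{1/7}.$$

By (13) again,

$$\int U^2dm=\int\Big[\Big(1-\frac v\pi\Big)U^2+\frac v\pi\cdot\frac{a^2}2\Big]dm\ge\frac{a^2}{16}.$$

The integrand is at least $a^2/16$ because either $U\ge a/4$, or $v^2\ge\pi^2-5a/2\ge\pi^2/6$. Consequently

$$aR_m=\kappa\int U\,dm-a^2\ge\Big(\frac{200}{16\pi^2}-1\Big)a^2-Cr^{1/7}\ge\frac{\sigma^2}4-Cr^{1/7}.$$

Fix $r$ so small that this is positive. Then $R_m>0$, and $\Theta_m(y)>0$ whenever $\sin y>0$. Also fix $a_+<\kappa$ larger than both $\kappa(1-\sigma)$ and $\sqrt{\kappa^2-r^2}$.

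*Case 2: $\pi^2/3\le a\le a_+$.* By (i) and (ii), $m$ is carried by points $(y',0)$ with $a\sin y'\ge r$ and $a(1-\cos y')\ge\pi^2/2$. Thus $R_m\le\sqrt{\kappa^2-r^2}-a$, which is negative at $a_+$.

For $y$ as in (iii), we have $0<y\le y'<\pi$. Hence

$$\cos(y'-y)-\cos y'=2\sin(y/2)\sin(y'-y/2)\ge2\sin^2(y/2)=1-\cos y.$$

It follows that

$$\Theta_m(y)=\kappa\int\big[\cos(y'-y)-\cos y'\big]dm-a(1-\cos y)\ge(\kappa-a)(1-\cos y)>0.\qquad∎$$

**Step 1. Reduction of the Weights.**

In the rescaled variables, define

$$\mathcal O=\{V_0\in X_K:\ \|M(V_0-\ell\,\Gamma(0))\|_1<\tau^{3/4}\}.$$

Let $V(0)\in\mathcal O$ and $q=V-\hat V$. We prove that, for all $t\ge0$,

$$|V_v|_\infty\le C,\qquad \|q_v\|_1\le C\tau^{1/4}. \tag{14}$$

The residual is $f=g+Mq+f_1$, where

$$f_1=(v-\ell)\Gamma+\tau\nu\ell''\hat\Gamma+\tau v\ell\hat\Gamma_x+\tau h_\tau(V_v).$$

Put $h_1=h_\tau'(V_v)+cV_v$. Substituting in (6) and integrating by parts gives $\dot q+Nq=\Pi\mathcal Sq+F$, where $F\in X_K$ is defined by

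$$\langle F,\psi\rangle=\tau\langle vg_x-\nu g_{vv}-c(g\hat V_v)_v,\psi\rangle-\langle f_1,M\psi\rangle-\tau\langle gh_1+(Mq+f_1)h_\tau'(V_v),\psi_v\rangle.$$

Suppose that $|V_v|_\infty\le A$ on $[0,T]$. The same formula, with the left entries differentiated in $x$, gives $F_x$. By (5), (7) and Lemma 1,

$$\|f_1\|_1\le C\tau^{3/4}+C_A\tau,\qquad \|N^{-1/2}F\|_1\le C\tau^{3/4}+C_A\tau+C_A\sqrt\tau\,\|Mq\|_1. \tag{15}$$

Only the constants $C_A$ depend on $A$.

For a function $p(t,x,v)$, let $[p]$ be the supremum of $(\int_I\|p\|_1^{10}dt)^{1/10}$ over intervals $I\subset[0,T]$ of length at most one. Put $\Sigma=\tau^{3/4}+[N^{-1/2}F]$. Lemma 2 gives $\|q\|\le C\Sigma$.

The function $q_x$ solves the same linear equation with source $F_x+\Pi\mathcal S_xq$, where $\mathcal S_x$ has $g_x$ in place of $g$. Symmetry and Lemma 1 give, for $\psi\in X_K$,

$$\|N^{-1/2}\Pi\mathcal S\psi\|+\|N^{-1/2}\Pi\mathcal S_x\psi\|\le C\|\psi\|.$$

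A second use of Lemma 2 yields $\|q\|_1\le C\Sigma$. Thus $H=N^{-1/2}(F+\Pi\mathcal Sq)$ satisfies $[H]\le C\Sigma$, and

$$q(t)=e^{-tN}q(0)+\int_0^tN^{1/2}e^{-(t-t')N}H(t')\,dt'. \tag{16}$$

We use the following case of maximal regularity.

**Theorem 2 (de Simon [12]).** *Let $N$ be a nonnegative self-adjoint operator on a Hilbert space, and let $1<p<\infty$. The map $H\mapsto\int_0^tNe^{-(t-t')N}H(t')\,dt'$ is bounded on $L^p(0,\infty)$, with a bound depending only on $p$.*

For $t\in[t_0,t_0+1]$, split the integral in (16) at $(t_0-1)_+$. Apply Theorem 2 to the recent part, and $\|Ne^{-tN}\|\le Ct^{-1}e^{-t/2}$ to the earlier part. This gives $[Mq]\le C\Sigma$. By (15),

$$\Sigma\le C\tau^{3/4}+C_A\tau+C_A\sqrt\tau\,\Sigma.$$

Hence $\Sigma\le C\tau^{3/4}$ when $\tau$ is small in terms of $A$.

Now apply (9) inside the integral in (16). The resulting kernel is $Ct^{-7/8}e^{-t/2}$. It decays exponentially and is locally in $L^{10/9}$, so Hölder's inequality on unit intervals gives

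$$\tau^{1/2}\|q_v\|_1+\tau^{3/4}|q_v|_\infty\le C\tau^{3/4}.$$

In particular $|V_v|_\infty\le C_1$ on $[0,T]$, with $C_1$ independent of $A$. By (9), this bound holds at $t=0$ without any assumption. Taking $A=2C_1$ and using continuity proves (14).

Finally, $g(0)=0$, so the initial residual has norm at most $C\tau^{3/4}$. The residual of $V=0$ has norm $\|v\Gamma(0)\|\ge r$. Thus $E(\cdot,\rho_0)\le\delta E(0,\rho_0)$ on $\mathcal O$ for small $\tau$.

**Step 2. Reduction of the Drift.**

Return to the time variable of (8). By (5), (7) and (14), the drift is bounded by $C$ and equals $r-U_x+\xi$, where

$$\int_0^\pi\sup_x|\xi(t,x,v)|^2\,dv\le C\sqrt\tau.$$

Remove the drift on $[(t-1)_+,t]$ by Girsanov's theorem. The change of measure has bounded second moment. Without drift, the density of $v_t$ is at most $C(1+t^{-1/2})$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|\xi(t,x_t,v_t)|\le C(1+t^{-1/4})\tau^{1/4}$. For small $\tau$,

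$$\int_t^{t+1}\mathbb E|\xi|\,dt'\le\nu^2\qquad(t\ge0). \tag{17}$$

If $\varphi$ is $C^1$ in time and admissible at each time, the reflection terms in Itô's formula are nonnegative. Thus

$$\mathbb E\varphi\Big|_{t_1}^{t_2}\ge\int_{t_1}^{t_2}\mathbb E\big[\varphi_t+v\varphi_x+(r-U_x+\xi)\varphi_v+\nu\varphi_{vv}\big]dt. \tag{18}$$

Steps 3–5 use only this form of the drift, (8) and (17).

**Step 3. Lower Bound on the Speed.**

Let $\Delta=\kappa z-\zeta$. Since $\dot z=-i\,\mathbb E[ve^{-ix}]$, we have $|\dot z|\le s\le\pi$. Also

$$|\mathbb EU_x|=|\operatorname{Re}(i\Delta\bar z)|\le|\Delta|,\qquad \mathbb E[vU_x]=\frac\kappa2\frac d{dt}|z|^2-\operatorname{Re}(\Delta\dot{\bar z}).$$

Taking $\varphi=-(\pi-v)^2/2$ in (18) gives

$$r\int_0^T(\pi-s)\,dt\le2\pi\int_0^T|\Delta|\,dt+(\nu+\pi\nu^2)T+C. \tag{19}$$

From $\dot\Delta=-\mu\Delta+\kappa\dot z$ and $\Delta(0)=0$, we get $\int_0^T|\Delta|\,dt\le(\kappa/\mu)\int_0^Ts\,dt$. Therefore

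$$\frac{\underline s}\pi\ge\Big(1-\frac{\nu+\pi\nu^2}{\pi r}\Big)\frac\mu{\mu+2\pi\kappa/r}.$$

This proves the lower bound in (4) when $C_0\ge2\pi\kappa/r$ and $\nu+\pi\nu^2\le\delta\pi r$.

**Step 4. Growth and Persistence of the Hill.**

Write $U=-a(t)\cos y$, with $a=|\zeta|$ and $y=x-\vartheta(t)$. Define $J$ and $G$ accordingly. Put

$$\eta=\mu+\nu,\qquad T=\eta^{-1/2},\qquad a_n=a(nT),\qquad D_n=\mathbb E\,G^3\big|_{t=nT}.$$

We claim that there is $\eta_0>0$, depending only on $\sigma$, with the following property. If $\eta\le\eta_0$, $a_n\in[\sigma,a_+]$ and $D_n\le d$, then

$$a_{n+1}\le a_+,\qquad a_{n+1}\ge a_n+\mu\ \text{ if }a_n\le\pi^2/3,\qquad D_{n+1}\le d. \tag{20}$$

Suppose one of these conclusions fails along a sequence of systems with $\eta\to0$. Shift the time window to $[0,T]$ and rotate the road so that $\zeta(0)=-a_n$. Pass to a subsequence along which

$$a_n\to a,\qquad \mu/\eta\to\lambda\in[0,1],\qquad \frac1T\int_0^T\rho(t)\,dt\rightharpoonup m.$$

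Since $\mu T\to0$, we have $\zeta\to-a$ uniformly on the window. Dividing (18) by $T$ shows that $m$ is $a$-stationary.

Let $\tilde\zeta$ be the affine function that agrees with $\zeta$ at $0$ and $T$. Put

$$\tilde U=\operatorname{Re}(\tilde\zeta e^{ix}),\qquad \tilde J=v^2/2+\tilde U+|\tilde\zeta|,\qquad \tilde G=(\pi^2/2-\tilde J)_+.$$

Averaging (8) gives $\mu^{-1}\partial_t\tilde\zeta\to\kappa\int e^{-ix}dm+a$. Hence, uniformly on the window,

$$\mu^{-1}\partial_t|\tilde\zeta|\to R_m,\qquad \mu^{-1}\tilde J_t\to\Theta_m. \tag{21}$$

The $v$-derivative of $\tilde G^3$ vanishes at $v=0$ and $v=\pi$. Itô's formula therefore gives

$$\frac13\frac d{dt}\mathbb E\tilde G^3=-\mathbb E\Big[\tilde G^2\big(\tilde J_t+\nu+v(r+\tilde U_x-U_x+\xi)\big)\Big]+2\nu\,\mathbb E[v^2\tilde G].$$

Eventually $|\tilde U_x-U_x|\le r/2$. Also $2\nu v^2\tilde G\le\frac r4v\tilde G^2+C\nu^2$. Thus

$$\frac13\frac d{dt}\mathbb E\tilde G^3\le-\mathbb E\Big[\tilde G^2\Big(\tilde J_t+\nu+\frac r4v\Big)\Big]+C\nu^2+C\,\mathbb E|\xi|. \tag{22}$$

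Between any two times in the window, $\mathbb E\tilde G^3$ can increase by at most $C(\mu+\nu^2)T\to0$. It follows that $\int G^3dm\le d$, so Lemma 4(iii) applies.

By (21), $(a_{n+1}-a_n)/(\mu T)\to R_m$. Failure of the first conclusion in (20) would give $a=a_+$ and $R_m\ge0$. Failure of the second would give $a\le\pi^2/3$ and $R_m\le0$. Both contradict Lemma 4.

Suppose the third fails, so that $D_{n+1}>d\ge D_n$. The bound on increases then gives $\int G^3dm=d$. Integrate (22) over the window, divide by $\eta T$, and use (17) and (21). Since $r/(4\eta)\to\infty$, we obtain

$$\int G^2\big(\lambda\Theta_m+1-\lambda+Av\big)\,dm\le0\qquad\text{for every }A>0. \tag{23}$$

Letting $A\to\infty$ gives $\int vG^2dm=0$. By Lemma 4(ii), the measure $G^2m$ is then carried by points with $v=0$, $a\sin y\ge r$ and $a(1-\cos y)<\pi^2/2$. At these points $\lambda\Theta_m+1-\lambda>0$. So (23) forces $G^2m=0$, contradicting $\int G^3dm=d$. This proves (20).

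At time zero, $a_0=\kappa|z(0)|\in[\sigma,a_+]$. Since $G\le(\pi^2-v^2)/2$, we also have $D_0\le C(\pi-s(0))\le d$ when $C_0$ is large.

Decrease $\eta_0$ so that $4\kappa\sqrt{\eta_0}\le\pi^2/3-3$. In one window, $a$ changes by at most $2\kappa\mu T$. By induction, the hypotheses of (20) hold for all $n$. The sequence $a_n$ gains at least $\mu$ at each step while it is at most $\pi^2/3$. It therefore eventually stays above $\pi^2/3-2\kappa\mu T$. We conclude that

$$a(t)\ge3\quad\text{for all large }t,\qquad\text{if }\mu+\nu\le\eta_0. \tag{24}$$

**Step 5. Upper Bound on the Speed.**

Suppose $\mu+\nu\le\eta_0$. For large $t$, (8) and (24) give $|\dot a|+|\dot\vartheta|\le C\mu$. Use the function $\varphi_{a(t)}(x-\vartheta(t),v)$ from Lemma 4(i) in (18). It is bounded, so averaging in time gives

$$c_0\,\overline s\le C(\mu+\nu).$$

Choose $C_0\ge\max(C/c_0,\,2/\eta_0)$ and then $\nu\le\min(\eta_0/2,\,\delta/C_0)$. This proves the upper bound in (4) for $\mu\le\eta_0/2$. For larger $\mu$ it holds because $C_0\mu\ge1$. Part (b) is proved.

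**Step 6. Existence and Speed of Equilibria.**

The $\pi$-Lipschitz paths in the closed unit disc form a convex set, which is compact for locally uniform convergence. Given such a path, solve the equation of Lemma 3 and run the vehicle from $\rho_0$ with drift $-\omega V_v$. The path $t\mapsto\mathbb Ee^{-ix_t}$ lies in the same set. This map is continuous by Lemma 3 and Girsanov's theorem. The Schauder–Tychonoff theorem gives a fixed point, which is an equilibrium.

Conversely, Lemma 3 applies to every equilibrium. Its drift is $-\omega\Gamma+\xi$, with $|\xi|\le C(|\ell'-1|+\sqrt\tau)$. The argument of Step 2 gives (17). Repeat the derivation of (19) with $\zeta=\kappa z$, so that $\Delta=0$. We obtain

$$\omega r(\pi-\underline s)\le\nu+\pi\nu^2.$$

For small $\nu$, this proves (a).

**Step 7. Costs.**

In both cases $V_v$ is bounded by $C$. In the original units, $u$ and $w$ are therefore $O(\tau^2)$. With $s$ and $t$ still rescaled,

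$$\mathbb E\Lambda=\frac{\tau^3}{b_1}\Big(\frac\kappa2\frac d{dt}|z|^2-rs+O(\tau)\Big).$$

The derivative has time average zero, and $s_{max}/\beta=\pi r\tau^3/b_1$. This gives (c) for small $\tau$, and Theorem 1 follows. ∎

## 5. Discussion of Results

The speed limit is what turns the hill into an obstacle. By (24), the hill eventually has height $2a\ge6$, while the kinetic energy of a vehicle is at most $\pi^2/2<5$. The hill moves at speed $O(\mu)$, and this limits the flow. In an equilibrium the potential follows the current density, so its average force on the population vanishes and the reward for speed prevails.

The example also bears on the question in [1] of when the HJB-I loss decreases. Suppose $\delta\le\frac14$ and $C_0\mu\le\frac14$. By (4) and (19), the long-run average of $|\Delta|$ is at least $r/8$. Since $\|g\|\ge|\Delta|$, Step 1 shows that the long-run average of $\|f\|$ is at least $r/8-C\tau^{3/4}$. Initially $\|f\|\le C\tau^{3/4}$. Thus, from these nearly exact initial fits, the loss grows by an arbitrarily large factor as $\tau\to0$.

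The construction is a worst case. The constant $C_0$ comes partly from compactness, $\tau$ is very small, and $K_0$ is very large. The theorem makes no claim about the parameters simulated in [1]. It compares long-run averages, and does not compare discounted costs at time zero.

## 6. Conclusion

We constructed traffic games in which every equilibrium flows at nearly the speed limit, while the corrected ADP scheme, from an open set of well-fitted weights, has long-run mean speed of order $\min(s_{max},\mathfrak L/\theta)$, up to $\delta s_{max}$. The bounds hold for every sufficiently large basis. Any general guarantee of a fixed fraction of the equilibrium speed that covers such initial data must therefore require a learning rate at least of the order of the lap frequency $s_{max}/\mathfrak L$.

Three questions remain:

1. Does the same law hold for small $K$, or with unnormalized weights?
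2. Does it hold for generic initial weights?
3. Can a slow learner avoid gridlock by storing its weights in a frame that moves with the traffic?
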